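\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\calM{\mathcal{M}}
\def\calC{\mathcal{C}}
\def\calK{\mathcal{K}}
\def\F{{\rm F}}
\def\op{{\rm op}}
\def\hT{\widehat T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Sharp Limits of Non-Convex Projected Gradient Descent\\ for Low-Rank Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Raskutti and Yuan analyzed projected gradient descent (PGD) over superadditive families of cones with a contractive projection property, and applied the analysis to tensors of low Tucker rank. We give matching upper and lower bounds in both settings. In the general setting, the working model must exceed the true one by the \emph{cube} of the condition number of the loss. The square, which is the right order for sparse vectors and low-rank matrices, does not suffice even with exact projections and unlimited noiseless data. For $d_1\times\cdots\times d_N$ tensors of Tucker rank $r$, and Gaussian designs whose covariance has condition number $\kappa^2>1$, we show under a mild restriction on the dimensions that the worst-case sample size of PGD has exact order $\kappa^2 r\,d_2\cdots d_N$, where mode $1$ is truncated first. Below this size the iterates remain almost orthogonal to the truth forever. Thus an arbitrarily small fixed anisotropy makes PGD need $d^{N-1}$ samples on cubical tensors, whereas $d^{N/2}$ is known to be achievable for isotropic designs. Local descent from the spectral estimator meets the same barrier. The examples also show that the original general theorem and the original Tucker bound need to be corrected.
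\end{abstract}

\section{Introduction}

Regression with a low-rank tensor coefficient is usually fitted by convex regularization \citep[see, e.g.,][]{Mu14,RYC19} or by a non-convex iteration. The simplest iteration is projected gradient descent (PGD), which alternates a gradient step with a projection onto a working model somewhat larger than the true one. Its worst-case behavior is well understood for sparse vectors and low-rank matrices. If the loss has condition number $\kappa^2$, then inflating the sparsity or rank by a factor of order $\kappa^4$ is sufficient \citep{Jain14} and necessary \citep{LiuBarber20,Axiotis22}.

\citet{CRY16} proposed an extension of this theory to tensors. Their general result (Theorems 3.1 and 3.4; we refer throughout to the arXiv version of November 2016) concerns superadditive families of cones whose projections are contractive with constant $\delta$. It states that inflation by $4\delta^2\kappa^4$ suffices. Their main application (Theorem 4.4) uses successive singular value truncations to fit a $d_1\times d_2\times d_3$ tensor of Tucker rank $r$. For any Gaussian design with bounded $\kappa$, it states that the sample size and the error are governed by
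\begin{equation}\label{EqnMin}
r\cdot\min\{d_1+d_2d_3,\ d_2+d_1d_3,\ d_3+d_1d_2\}.
\end{equation}
The sum of nuclear norms has a bound with the maximum in place of the minimum.

Later work suggests that \eqref{EqnMin} is pessimistic. For order-$N$ tensors of side $d$ and designs with i.i.d.\ entries, spectral initialization followed by refinement needs only about $d^{N/2}$ samples \citep{ISLET20,Han22,Tong22,LuoZhang24}, and \citet{LuoZhang24} give low-degree evidence that this is the limit for efficient algorithms. Thresholding algorithms like PGD converge under a restricted isometry property together with an extra hypothesis on the iterates \citep{Rauhut17}. These results do not say whether the order $d^{N-1}$ in \eqref{EqnMin} belongs to the analysis or to the algorithm.

Our first contribution is the exact inflation law for the general framework. It is $\delta^2\kappa^6$. We construct a family with efficient exact projections on which PGD, started at zero, fails below this order, and we prove that this order always suffices. In particular the law $\delta^2\kappa^4$ is false.

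Our second contribution is the exact worst-case performance of PGD for low Tucker ranks, over the class of designs considered by \citet{CRY16}. It is governed by $\kappa^2r\,d_2\cdots d_N$, where mode $1$ is the one truncated first. For cubical tensors, therefore, the dependence of \eqref{EqnMin} on $r$ and $d$ cannot be improved for any $\kappa>1$. For unbalanced tensors the minimum in \eqref{EqnMin} can turn into the maximum. We also show that below $d^{N-1}$ samples the spectral estimator can lie in a spurious basin of the loss, so local refinement does not remove the barrier.

The mechanism behind the second result has precedents. Unequal noise variances are known to bias the singular vectors of a wide matrix \citep{Florescu16,ZhangCaiWu22}. What we add is that the bias persists along the whole PGD trajectory, although the data are reused, and that it determines the rate in $d_1,\ldots,d_N$, $r$ and $\kappa$. \citet{Hegde15} showed that an adversarially chosen approximate projection can stall hard thresholding, and \citet{Fahrbach25} found the worst-case approximation ratio of a single truncation. Our bounds concern the standard truncation iterated on random data.

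Section~\ref{SecMethod} fixes the model and the algorithm. Section~\ref{SecMain} treats general families of cones, Section~\ref{SecTucker} treats low Tucker ranks, and Section~\ref{SecProofs} contains the proofs.

\section{Methodology}\label{SecMethod}

We observe $n$ independent samples from the Gaussian linear model
\begin{equation}\label{EqnModel}
Y^{(i)}=\langle X^{(i)},T\rangle+\zeta^{(i)},\qquad {\rm vec}(X^{(i)})\sim\mathcal N(0,\Sigma),\qquad \zeta^{(i)}\sim\mathcal N(0,\sigma^2),
\end{equation}
where $T\in\RR^{d_1\times\cdots\times d_N}$, the noise is independent of the design, and $c_\ell^2I\preceq\Sigma\preceq c_u^2I$. Put $\kappa=c_u/c_\ell$. We regard $\Sigma$ as an operator on tensors and write $\|A\|_\Sigma^2=\langle A,\Sigma A\rangle$. The least-squares loss is
\begin{equation}\label{EqnLS}
f(A)=\frac1{2n}\sum_{i=1}^n\big(Y^{(i)}-\langle X^{(i)},A\rangle\big)^2 .
\end{equation}

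\subsection{Structural assumptions}

The first definition combines Definitions 1 and 2 of \citet{CRY16}, for a scalar index and exact projections.

\paragraph{Definition 1.} A nested family $\{\Theta(t):t=0,1,\ldots\}$ of nonempty closed sets is \emph{$\delta$-admissible} if each $\Theta(t)$ is closed under multiplication by real scalars, $\Theta(t_1)+\Theta(t_2)\subset\Theta(t_1+t_2)$, and the following \emph{contractive projection property} holds: for $t_1<t_2<t_0$, $Y\in\Theta(t_1)$ and $Z\in\Theta(t_0)$,
\begin{equation}\label{EqnCPP}
\|P_{\Theta(t_2)}(Z)-Z\|_\F^2\le\delta^2\,\frac{t_0-t_2}{t_0-t_1}\,\|Y-Z\|_\F^2 .
\end{equation}
Here $P_\Theta(Z)$ is any nearest point of $\Theta$ to $Z$.

\paragraph{Definition 2.} A differentiable loss $f$ satisfies $RSCS(\Theta,C_l,C_u)$ if for all $A,B\in\Theta$,
$$
\frac{C_l}2\|B-A\|_\F^2\le f(B)-f(A)-\langle\nabla f(A),B-A\rangle\le\frac{C_u}2\|B-A\|_\F^2 .
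$$
In this case we write $\kappa^2=C_u/C_l$.
\medskip

This is the form of restricted strong convexity and smoothness used by \citet{Jain14}. The loss in our counterexample has globally bounded Hessian eigenvalues, so it also satisfies the Hessian form used by \citet{CRY16}.

Let $\calM_j(A)$ be the mode-$j$ matricization of $A$. The tensors of Tucker rank at most $r$ form the cone $\Theta_3(r)=\{A:\rank\calM_j(A)\le r\text{ for all }j\}$.

\subsection{The PGD iteration}

Given a working level $t'$ and a step size $\eta$, PGD iterates
$$
\hT_{k+1}=P_{\Theta(t')}\big(\hT_k-\eta\nabla f(\hT_k)\big).
$$
When $T\in\Theta(t)$ we call $t'/t$ the \emph{inflation}. For Tucker ranks with working rank $r'$, the projection is replaced, as in \citet{CRY16}, by the sequential truncation
\begin{equation}\label{EqnTrunc}
\widehat P_{r'}(Z)=\Pi_N\cdots\Pi_1Z .
\end{equation}
Here $\Pi_j$ projects the mode-$j$ fibers onto the span of the $r'$ leading left singular vectors of $\calM_j(\Pi_{j-1}\cdots\Pi_1Z)$.

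\section{Main Results}\label{SecMain}

\subsection{A family that needs cubic inflation}

\begin{theorem}\label{ThmCubicLower}
There is an absolute constant $c>0$ with the following property. Let $\delta\ge2$, $t\ge1$ and $\kappa=(C_u/C_l)^{1/2}\ge20$. There is a $\delta$-admissible family, with projections computable in polynomial time, such that for every integer $t'$ and step size $\eta$ with
$$
6t\le t'\le c\,\delta^2\kappa^6\,t,\qquad 0<\eta<2/C_u,
$$
there are $T\in\Theta(t)$ and a symmetric $H$ with extreme eigenvalues $C_l$ and $C_u$ for which:
\begin{enumerate}
\item[(i)] PGD on $f(A)=\frac12\langle A-T,H(A-T)\rangle$, started at $\hT_0=0$, has $\|\hT_k-T\|_\F\ge1$ for all $k$;
\item[(ii)] with probability tending to one as $n\to\infty$, the same is true of PGD on the loss \eqref{EqnLS} with $\Sigma=H$ and $\sigma=0$.
\end{enumerate}
\end{theorem}

In both parts $\nabla f(T)=0$, so for large $\kappa$ Theorems 3.1 and 3.4 of \citet{CRY16} would give $\hT_k\to T$. Their proof projects the gradient step onto the plane spanned by $T$ and $\hT_{k+1}$ and applies \eqref{EqnCPP} to the result. However, $\hT_{k+1}$ need not be a nearest point of $\Theta(t')$ to that projected tensor.

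The family is assembled from the following blocks. Fix an integer $M$ and $\omega\ge1$. For $x\in\RR^M$ let $|x|_{[1]}\le\cdots\le|x|_{[M]}$ be the moduli of its entries. Define cones in $\RR^M\times\RR$ by
\begin{equation}\label{EqnBlock}
\begin{aligned}
\calC_j&=\{(x,0):\|x\|_{\ell_0}\le j\},&&0\le j\le M,\\
\calC_{M+s}&=\{(x,y):|y|\le\omega\sqrt s\,|x|_{[s+1]}\},&&0\le s<M,\\
\calC_j&=\RR^M\times\RR,&&j\ge2M .
\end{aligned}
\end{equation}
So the coordinate $y$ becomes available only after all of $x$ has been paid for.

\begin{lemma}\label{LemBlock}
The family $\{\calC_j\}$ is $2\omega$-admissible.
\end{lemma}

\subsection{A matching upper bound}

\begin{theorem}\label{ThmCubicUpper}
Let $\{\Theta(t)\}$ be $\delta$-admissible with $\delta\ge1$, and let $f$ satisfy $RSCS(\Theta(4t'),C_l,C_u)$, where $t'\ge400\,\delta^2\kappa^6t$ and $t\ge1$. For any $T\in\Theta(t)$ and $\hT_0\in\Theta(t')$, PGD with $\eta=1/C_u$ satisfies
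$$
\|\hT_k-T\|_\F\le2\kappa\Big(1-\frac1{4\kappa^2}\Big)^{k/2}\|\hT_0-T\|_\F+\frac3{C_l}\sup_{A\in\Theta(3t'),\,\|A\|_\F\le1}\langle\nabla f(T),A\rangle .
$$
\end{theorem}

For exact projections, then, the error bound of \citet{CRY16} is valid once the inflation is raised to the right order.

The exponent has a simple informal explanation. Take $C_u=1$ and a point at unit distance from $T$ along a flat direction of the loss. A step towards $T$ gains about $\kappa^{-4}$, while the gradient may have length $\kappa^{-1}$. Making room for $T$ in the working model requires a displacement of length $\epsilon=\delta\sqrt{t/t'}$. At a sparse fixed point the gradient vanishes on the support, so the displacement costs $\epsilon^2$ and the threshold is $\epsilon\asymp\kappa^{-2}$. Definition 1 allows it to cost $\epsilon/\kappa$, and the threshold becomes $\epsilon\asymp\kappa^{-3}$.

\section{Low Tucker ranks}\label{SecTucker}

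In this section PGD is applied to \eqref{EqnLS} with the truncation \eqref{EqnTrunc}. We assume $N\ge3$ and $1\le r\le r'\le\min_jd_j$, and set
$$
m=d_2d_3\cdots d_N,\qquad p=\Big((r')^N+r'\sum_jd_j\Big)\log(2\kappa).
$$
Thus $m$ is the number of columns of the first matricization, and $p$ is essentially the number of parameters of the working model. For a tensor $A$ we write $\|A\|_\op$ for the spectral norm of $\calM_1(A)$.

\subsection{Lower bound}

\begin{theorem}\label{ThmTuckerLower}
Let $\kappa_0>1$ and $\eta_0,\theta\in(0,1)$. There is $c=c(N,\kappa_0,\eta_0,\theta)>0$ such that the following holds whenever $\kappa\ge\kappa_0$, $r'\le d_1-r$ and $p\le c\min\{n,m\}$. Let the entries $X_{j_1\ldots j_N}$ be independent, with variance $c_\ell^2$ if $j_1\le r$ and $c_u^2$ otherwise. Let $T\in\Theta_3(r)$ be nonzero and supported on $j_1\le r$, with
\begin{equation}\label{EqnWeak}
\|T\|_\op^2\le c\,\kappa^2\,\frac mn\Big(\|T\|_\F^2+\frac{\sigma^2}{c_\ell^2}\Big).
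\end{equation}
Then with probability at least $1-e^{-p}$, simultaneously for all step sizes with $\eta_0\le\eta_kc_u^2\le2-\eta_0$, PGD started at $\hT_0=0$ satisfies
$$
|\langle\hT_k,T\rangle|\le\theta\|\hT_k\|_\F\|T\|_\F,\quad\text{and hence}\quad\|\hT_k-T\|_\F^2\ge(1-\theta^2)\|T\|_\F^2,\quad\text{for all }k.
$$
\end{theorem}

Take $T$ proportional to $\sum_{i\le r}e_i^{\otimes N}$, so that $\|T\|_\op^2=\|T\|_\F^2/r$. If $n\le c\kappa^2rm$, then \eqref{EqnWeak} holds at every signal strength, and PGD fails even without noise. For larger $n$ it holds with $\|T\|_\F^2=c\kappa^2\sigma^2rm/(c_\ell^2n)$, which bounds the worst-case squared error from below.

The step sizes may depend on the data. For $\kappa$ close to one and $n\gg p$, the design has an arbitrarily small tensor restricted isometry constant, so that property alone cannot imply convergence. The proof uses nothing about $\Pi_2,\ldots,\Pi_N$ except their ranks. It therefore also covers the non-sequential truncation used by \citet{Rauhut17}, for which any mode can play the role of the first.

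\subsection{Matching upper bound}

\begin{theorem}\label{ThmTuckerUpper}
There is $C=C(N)$ such that the following holds for every design in \eqref{EqnModel}. Let $T\in\Theta_3(r)$, $r'\ge(1+16N\kappa^4)r$ and $n\ge C\kappa^2r(m+p)$. With probability at least $1-e^{-p}$, PGD with $\eta=c_u^{-2}$ and any $\hT_0\in\Theta_3(r')$ satisfies, for all $k$,
$$
\|\hT_k-T\|_\F^2\le\Big(1-\frac1{2\kappa^2}\Big)^k\|\hT_0-T\|_\F^2+C\,\frac{\sigma^2}{c_\ell^2}\cdot\frac{\kappa^2r(m+p)}n .
$$
\end{theorem}

So quadratic inflation does suffice for Tucker ranks. Under the conditions on $\kappa$, $r'$ and $p$ in the two theorems, the worst-case sample size and squared error of PGD have exact orders
$$
\kappa^2\,r\,d_2\cdots d_N\qquad\text{and}\qquad\frac{\sigma^2}{c_\ell^2}\cdot\frac{\kappa^2\,r\,d_2\cdots d_N}n .
$$
For $d\times d\times d$ tensors and bounded $\kappa$, the condition $p\le cm$ allows working ranks up to order $d^{2/3}$.

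\subsection{Local descent from the spectral estimator}

Theorem~\ref{ThmTuckerLower} does not cover vanishing step sizes, or methods that truncate once and then refine locally. The next result concerns refinements of the spectral estimator $\hT_{\rm sp}=\widehat P_{r'}(n^{-1}\sum_iY^{(i)}X^{(i)})$.

\begin{theorem}\label{ThmLocal}
Fix $N\ge3$, $r'\ge1$ and $\kappa>1$. There is $\varrho>0$ with the following property. Let $d_1=\cdots=d_N=d\to\infty$, $\sigma=0$ and $d^{N-2}\ll n\ll d^{N-1}$. There are a covariance with condition number at most $\kappa^2$ and a unit rank-one $T$ such that, with probability tending to one, every sequence $A_0=\hT_{\rm sp},A_1,A_2,\ldots$ in $\Theta_3(r')$ with
$$
f(A_k)\le f(A_0)\qquad\text{and}\qquad\|A_{k+1}-A_k\|_\F\le\varrho\qquad\text{for all }k
$$
satisfies $\|A_k-T\|_\F\ge1/2$ for all $k$.
\end{theorem}

This includes Riemannian, factorized and preconditioned gradient flows for $f$, and their monotone discretizations with short steps.

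\subsection{Comparison to convex regularization}

Fix $r$ and $\kappa>1$. Penalizing the nuclear norm of a single $a\times b$ matricization needs order $a+b$ samples and gives squared error of order $\sigma^2(a+b)/n$ \citep[see, e.g.,][]{RYC19}.

For $(d_1,d_2,d_3)=(d^2,d,d)$, Theorem~\ref{ThmTuckerUpper} confirms the order $d^2$ given by \eqref{EqnMin}. For $(d,d,d^2)$, \eqref{EqnMin} is unchanged, but Theorem~\ref{ThmTuckerLower} gives $d^3$. Theorem 4.4 of \citet{CRY16} therefore fails as stated, and the order of truncation matters. In both cases the nuclear norm of $\calM_1$ does as well as PGD. For cubical tensors with $N\ge4$, the square matricization of \citet{Mu14} gives $d^{\lceil N/2\rceil}$, so a tractable convex method beats PGD by a power of $d$. In particular, our lower bounds are limits of these algorithms and not of the regression problem.

\section{Proofs}\label{SecProofs}

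\subsection{Proofs of the general results}

\subsubsection{Proof of Lemma \ref{LemBlock}}

The sets \eqref{EqnBlock} are closed, nested and invariant under scalars. The inclusion $\calC_j+\calC_k\subset\calC_{j+k}$ is clear if $j,k\le M$ or $j+k\ge2M$. Otherwise we may take $j=M+s$ with $s+k<M$. If $x'$ differs from $x$ in at most $k$ entries then $|x'|_{[s+k+1]}\ge|x|_{[s+1]}$, which gives the inclusion.

Now let $(x,y)\in\calC_{j_0}$, and let $\Delta_j$ be its squared distance to $\calC_j$. For $j_1<j_2<j_0$ put $k=j_0-j_2$, $l=j_0-j_1$ and $w=k/l$. Dividing $y$ by $\omega$ multiplies squared distances by factors in $[\omega^{-2},1]$. So it suffices to show $\Delta_{j_2}\le4w\Delta_{j_1}$ when $\omega=1$. Since $w$ increases with $j_0$, we may assume $j_0\le2M$. By symmetry, assume $y\ge0$ and $0\le x_1\le\cdots\le x_M$. Then
\begin{equation}\label{EqnDist}
\Delta_{M-s}=y^2+\sum_{i\le s}x_i^2,\qquad
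\Delta_{M+s}=\min_{\theta\ge0}\Big\{(y-\sqrt s\,\theta)_+^2+\sum_{i>s}(\theta-x_i)_+^2\Big\}.
\end{equation}
The second formula holds because $(x',y')\in\calC_{M+s}$ exactly when, for some $\theta\ge0$, $|y'|\le\sqrt s\,\theta$ and at least $M-s$ entries of $x'$ have modulus at least $\theta$.

If $j_0\le M$, then $\Delta_j$ is convex in $j\le j_0$ and vanishes at $j_0$, so $\Delta_{j_2}\le w\Delta_{j_1}$. Otherwise write $j_0=M+s_0$ and $\tau=y/\sqrt{s_0}$. Note that $x_i\ge\tau$ for $i>s_0$.

\emph{Case 1: $j_1\le M$.} Define
$$
F(q)=\min\{q,s_0\}\,\tau^2+\sum_{i\le q-s_0}\max\{x_i,\tau\}^2 .
$$
This is a convex sequence with $F(0)=0$. For $q\le s_0$, the choice $\theta=\tau$ in \eqref{EqnDist} gives $\Delta_{j_0-q}\le2F(q)$. For $q\ge s_0$ we have $F(q)/2\le\Delta_{j_0-q}\le F(q)$, because at most $s_0$ entries lie below $\tau$. As $l\ge s_0$,
$$
\Delta_{j_2}\le2F(k)\le2wF(l)\le4w\Delta_{j_1}.
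$$

\emph{Case 2: $j_1=M+s_1$ with $s_1\ge1$.} Then $j_2=M+s_2$ with $s_2=(1-w)s_0+ws_1$. Choose a minimizer $\theta_1$ in \eqref{EqnDist} for $s=s_1$ such that $e:=y-\sqrt{s_1}\theta_1\ge0$. Thus $\Delta_{j_1}=e^2+G$, where $G=\sum_{i>s_1}(\theta_1-x_i)_+^2$. We bound $\Delta_{j_2}$ using
$$
\theta_2=\sqrt{(1-w)\tau^2+w\theta_1^2}.
$$
By Cauchy--Schwarz, $\sqrt{s_2}\theta_2\ge(1-w)\sqrt{s_0}\tau+w\sqrt{s_1}\theta_1=y-we$. So the first term in \eqref{EqnDist} is at most $w^2e^2$. Since the $x_i$ increase,
\begin{equation}\label{EqnAvg}
\sum_{s_2<i\le s_0}(\theta_1-x_i)_+^2\le w\sum_{s_1<i\le s_0}(\theta_1-x_i)_+^2 .
\end{equation}

Suppose $\theta_1\ge\tau$. Then $\theta_2\le\theta_1$, and for $i>s_0$ Minkowski's inequality gives $\theta_2\le x_i+\sqrt w(\theta_1-x_i)_+$. With \eqref{EqnAvg}, the sum in \eqref{EqnDist} is at most $wG$.

Suppose $\theta_1<\tau$. Then $\theta_2\le\tau\le\theta_1+e/\sqrt{s_0}$, and the terms with $i>s_0$ vanish. By \eqref{EqnAvg} and $l\le s_0$, the other $k$ terms sum to at most $2wG+2ke^2/s_0\le2w(G+e^2)$.

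Either way $\Delta_{j_2}\le3w\Delta_{j_1}$.\qed

\subsubsection{Proof of Theorem \ref{ThmCubicLower}}

Take $c=4000^{-2}$. We build the family, locate some of its projections, and then choose the loss.

\paragraph{The family.} The ambient space is the orthogonal sum of the following pieces, and may be embedded in any tensor space that is large enough:
\begin{itemize}
\item a line $\RR E_0$, an intercept, all of whose points have level $0$;
\item a sparse block $\RR^t$, with level equal to the number of nonzero entries;
\item for each $t'$ in the stated range, a block \eqref{EqnBlock} with
$$
M=t'-t,\qquad\omega=\tfrac12\min\big\{\delta,\sqrt{(t'-2t)/t}\big\}\in[1,\delta/2],
$$
in which the level of $z$ is $\min\{j:z\in\calC_j\}$.
\end{itemize}
Let $\Theta(j)$ consist of the points whose levels sum to at most $j$. These are closed, nested, superadditive symmetric cones. As in \eqref{EqnDist}, projection within a block reduces to sorting and a one-dimensional convex piecewise quadratic problem. Dynamic programming then allocates the levels among the blocks.

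Each block is $\delta$-admissible by Lemma~\ref{LemBlock}; for the sparse block use the case $j_0\le M$ of its proof. To check \eqref{EqnCPP} for the sum, we may assume that $Z$ has level exactly $t_0$. Consider the blocks $b$ in which the level of $Z$ exceeds that of $Y$, by $l_b>0$ say, so that $\sum_bl_b\ge t_0-t_1$. Put $\pi_b=\|Y_b-Z_b\|_\F^2/l_b$. For any integer $0\le k_b\le l_b$, the level of $Z_b$ can be lowered by $k_b$ at squared distance at most $\delta^2k_b\pi_b$. Regard block $b$ as offering $l_b$ units at price $\pi_b$, and take the $t_0-t_2$ cheapest units overall. Their total price is at most $\frac{t_0-t_2}{t_0-t_1}\|Y-Z\|_\F^2$, which proves \eqref{EqnCPP}.

\paragraph{Projections near a ray.} Fix $t'$ and its block. Put
$$
L=t'-2t,\qquad\epsilon=\omega\sqrt{t/L}=\tfrac12\min\{\delta\sqrt{t/L},1\},\qquad\vartheta_s=\arctan(\epsilon\sqrt{s/t}).
$$
Let $v$ be the unit vector of the block with $x_i=L^{-1/2}$ for $i>t$ and all other coordinates zero. Let $v'$ be the unit vector along $y$. Define
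$$
E_1=v\cos\vartheta_t+v'\sin\vartheta_t,\qquad E_2=-v\sin\vartheta_t+v'\cos\vartheta_t,
$$
and let $E_3=t^{-1/2}(1,\ldots,1)$ in the sparse block. The vectors $E_0,\ldots,E_3$ are orthonormal. The level of $E_1$ is exactly $t'$, and that of $E_3$ is $t$.

\begin{lemma}\label{LemRay}
Let $Z=\sum_{i=0}^3z_iE_i$ with $z_1>0$, $0\le z_2\le z_1/4$ and
\begin{equation}\label{EqnRay}
10z_3^2<\epsilon z_1(z_2+\epsilon z_1/t).
\end{equation}
Then $z_0E_0+z_1E_1$ is the unique nearest point of $\Theta(t')$ to $Z$.
\end{lemma}

\begin{proof}
Write $z_1=R\cos\phi$ and $z_2=R\sin\phi$ with $0\le\phi\le1/4$, and let $\psi=\vartheta_t+\phi\le3/4$. The component of $Z$ in the block is $R(v\cos\psi+v'\sin\psi)$.

Take a point of $\Theta(t')$ with $q$ nonzero entries in the sparse block. Its component $(x,y)$ lies in $\calC_{M+s}$ with $s=t-q$. Let $\theta=\sqrt L\,|x|_{[t+1]}$. Then $|y|\le\theta\tan\vartheta_s$, and at least $L$ entries of $x$ have modulus at least $\theta/\sqrt L$. So its squared distance from $Z$ within the block is at least
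\begin{equation}\label{EqnWedge}
(\theta-R\cos\psi)_+^2+(R\sin\psi-\theta\tan\vartheta_s)_+^2\ge R^2\sin^2(\psi-\vartheta_s),
\end{equation}
by Cauchy--Schwarz with weights $(\sin\vartheta_s,\cos\vartheta_s)$. The sparse block contributes at least $(1-q/t)z_3^2$.

For $q=0$ the total is at least $z_2^2+z_3^2$, which the claimed point attains. No other point with $q=0$ attains it. This is clear if $z_2=0$. If $z_2>0$, equality in \eqref{EqnWedge} forces $\theta=R\cos\psi+z_2\sin\vartheta_t$. Equality in the preceding bound then forces $(x,y)=\theta v+\theta v'\tan\vartheta_t$.

For $q\ge1$, put $\alpha=\vartheta_t-\vartheta_s$. Since $\epsilon\le1/2$, we have $\frac12\ge\alpha\ge\frac45\epsilon(1-\sqrt{s/t})\ge\frac25\epsilon q/t$. Using $\sin u\ge0.84u$ on $[0,1]$ and $R^2\phi\ge z_1z_2$,
$$
R^2\sin^2(\phi+\alpha)-z_2^2=R^2\sin\alpha\,\sin(2\phi+\alpha)\ge\frac qt\cdot\frac{\epsilon z_1(z_2+\epsilon z_1/t)}{10}>\frac qtz_3^2 .
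$$
Such a point is therefore strictly farther from $Z$.
\end{proof}

\paragraph{Proof of (i).} Rescale so that $C_u=4$. Then $\eta<1/2$ and $C_l=\beta^2$, where $\beta=2/\kappa\le1/10$. The choice of $c$ and the bound $\kappa\ge20$ give
\begin{equation}\label{EqnEps}
\epsilon>2000\kappa^{-3}=250\beta^3 .
\end{equation}
Let $u_1=E_0+\beta E_1$, $u_2=E_2-\beta E_1$ and $u_3=E_1+E_3$, and let $u_4$ be a unit vector orthogonal to $E_0,\ldots,E_3$. For a large scalar $S$, set
$$
H=\beta^2I+u_1u_1^\top+u_2u_2^\top+\beta^2u_3u_3^\top+(4-\beta^2)u_4u_4^\top,\qquad T=SE_0+E_3 .
$$
Then $T\in\Theta(t)$, and the extreme eigenvalues of $H$ are $\beta^2$ and $4$. The gradient step from $a_0E_0+a_1E_1$ is $\sum_iz_iE_i$, where
\begin{align*}
z_0&=a_0-\eta\big[(1+\beta^2)(a_0-S)+\beta a_1\big],&z_2&=\eta\beta a_1,\\
z_1&=a_1-\eta\big[\beta(a_0-S)+\beta^2(4a_1-1)\big],&z_3&=\eta\beta^2(2-a_1).
\end{align*}
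The map $(a_0,a_1)\mapsto(z_0,z_1)$ is a strict contraction. Its fixed point is given by $a_1^*=(4-(1+\beta^2)^{-1})^{-1}\in[\frac14,\frac13]$ and $a_0^*=S-\beta a_1^*/(1+\beta^2)$. In the coordinates $(a_0^*-a_0,\ a_1-a_1^*)$ it has the nonnegative matrix
$$
\begin{pmatrix}1-\eta(1+\beta^2)&\eta\beta\\ \eta\beta&1-4\eta\beta^2\end{pmatrix}.
$$
It therefore preserves the quadrant $\mathcal Q=\{a_0\le a_0^*,\ a_1\ge a_1^*\}$.

On $\mathcal Q$ we have $a_1\ge1/4$, $z_1\ge0.98a_1$, $0\le z_2\le z_1/4$ and $|z_3|\le7\eta\beta^2a_1$. By \eqref{EqnEps},
$$
10z_3^2\le245\eta\beta^4a_1^2<0.98\,\epsilon\eta\beta a_1^2\le\epsilon z_1z_2 .
$$
So Lemma~\ref{LemRay} applies, and PGD coincides with the planar map on $\mathcal Q$.

The first step from zero has $z_1=\eta\beta(S+\beta)$, $z_2=0$ and $z_3=2\eta\beta^2$. For $S$ large, \eqref{EqnRay} holds and $(z_0,z_1)\in\mathcal Q$. Hence all iterates are orthogonal to $E_3$, which proves (i).

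\paragraph{Proof of (ii).} Let $\calK\subset\Theta(t')$ be the closed convex cone in which the intercept is free, $|y|\le\omega\sqrt t\,x_i$ for all $i>t$, and the other blocks vanish. Near any point $z_0E_0+z_1E_1$ with $z_1>0$, the sets $\Theta(t')$ and $\calK$ coincide. Indeed, $\calC_{t'-1}$ is closed and does not contain $E_1$, so nearby points spend their whole level on this block.

Let $A_k$ and $Z_k$ be the iterates and gradient steps in (i). The $Z_k$ converge, and they and their limit satisfy the hypotheses of Lemma~\ref{LemRay}. By uniqueness of their projections and compactness, there is $\gamma>0$ such that $P_{\Theta(t')}=P_\calK$ within distance $\gamma$ of every $Z_k$.

When $\sigma=0$, the loss \eqref{EqnLS} is the loss in (i) with $H$ replaced by the sample second-moment matrix $\widehat H$. Its iterates $A_k'$ and gradient steps $Z_k'$ satisfy
$$
\|Z_k'-Z_k\|_\F\le\|I-\eta\widehat H\|\,\|A_k'-A_k\|_\F+\eta\|\widehat H-H\|\sup_j\|A_j-T\|_\F .
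$$
Now $\|I-\eta H\|<1$, and $P_\calK$ is nonexpansive. If $\|\widehat H-H\|$ is small enough, induction gives $\|A_k'-A_k\|_\F\le\gamma$, $\|Z_k'-Z_k\|_\F\le\gamma$ and $A_k'\in\calK$ for all $k$. Every point of $\calK$ is orthogonal to $E_3$, and $\widehat H\to H$ in probability.\qed

\subsubsection{Proof of Theorem \ref{ThmCubicUpper}}

Rescale so that $C_u=1$. Put $\mu=C_l=\kappa^{-2}$, $b=\mu/2$ and $\epsilon=\delta\sqrt{t/t'}\le b/(10\kappa)$. Let $\lambda$ be the supremum in the theorem, and define
$$
h(A)=f(A)-f(T)-\langle\nabla f(T),A-T\rangle,\qquad\Psi(A)=f(A)-f(T)+\lambda^2/\mu .
$$
Let $A\in\Theta(t')$ and $R=\|A-T\|_\F$. Then $\mu R^2/2\le h(A)\le R^2/2$, and so $\lambda R\le\lambda^2/\mu+h(A)/2$. It follows that
\begin{equation}\label{EqnPsi}
\mu R^2/4\le h(A)/2\le\Psi(A)\le3R^2/4+2\lambda^2/\mu .
\end{equation}
For $V\in\Theta(3t')$ and real $s$, we have $0\le h(A+sV)\le h(A)+s\langle\nabla h(A),V\rangle+s^2\|V\|_\F^2/2$. Optimizing over $s$ and adding back $\nabla f(T)$,
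\begin{equation}\label{EqnGrad}
\langle\nabla f(A),V\rangle\le\big(\sqrt{2h(A)}+\lambda\big)\|V\|_\F .
\end{equation}

Let $W_0=A+b(T-A)\in\Theta(t'+t)$ and $W=P_{\Theta(t')}(W_0)$. Then $W-W_0\in\Theta(3t')$, and \eqref{EqnCPP} with $Y=T$ gives $\|W-W_0\|_\F\le\epsilon R$. The iterate $B$ that follows $A$ minimizes $\langle\nabla f(A),\cdot-A\rangle+\frac12\|\cdot-A\|_\F^2$ over $\Theta(t')$. Comparing it with $W$, and using Definition 2 and \eqref{EqnGrad},
$$
f(B)\le f(A)-b\Big(f(A)-f(T)+\frac\mu2R^2\Big)+\epsilon R\big(\sqrt{2h(A)}+\lambda\big)+\frac{(b+\epsilon)^2}2R^2 .
$$
We have $(b+\epsilon)^2\le b\mu$. By \eqref{EqnPsi} and the bound on $\lambda R$, the third term is at most $5\epsilon\kappa\Psi(A)+\epsilon\lambda^2/\mu$. Therefore
$$
\Psi(B)\le(1-b/2)\Psi(A)+1.1\,b\lambda^2/\mu .
$$
Iterating and using \eqref{EqnPsi} at both ends,
$$
\|\hT_k-T\|_\F^2\le3\kappa^2(1-\mu/4)^k\|\hT_0-T\|_\F^2+8.8\lambda^2/\mu^2,
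$$
which implies the theorem.\qed

\subsection{Proofs of the results in Section \ref{SecTucker}}

Define the gradient fluctuation $\Xi(A)$ and the residual level $\rho(A)$ by
$$
-\nabla f(A)=\Sigma(T-A)+\Xi(A),\qquad\rho(A)^2=\sigma^2+\|A-T\|_\Sigma^2 .
$$
A \emph{product projection} is an operator on tensors that acts in each mode either as the identity or as an orthogonal projection of rank at most $2r'$. All three proofs rest on the following two-sided estimate. Because it is uniform in $A$, it applies to iterates that depend on the data.

\begin{lemma}\label{LemUniform}
For $\varepsilon\in(0,1)$ there is $C=C(N,\varepsilon)$ such that the following holds if $T\in\Theta_3(r')$ and $n\ge Cp$. With probability at least $1-e^{-p}$, for all $A\in\Theta_3(r')$ and all product projections $\Pi$,
$$
\Big|\sqrt n\,\|\Pi\,\Xi(A)\|_\F-\rho(A)\sqrt{\tr(\Pi\Sigma)}\Big|\le c_u\rho(A)\big(\varepsilon\sqrt{\rank\Pi}+C\sqrt p\big).
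$$
\end{lemma}

\begin{proof}
Rescale so that $c_u=1$, and write $\zeta^{(i)}=\sigma g_i$ with $g_i$ standard normal. For $v=(V,\tau)\in\Theta_3(2r')\times\RR$ put
$$
|v|^2=\|V\|_\Sigma^2+\tau^2,\qquad w_i=\langle X^{(i)},V\rangle+\tau g_i,\qquad\Xi_v=\frac1n\sum_iw_iX^{(i)}-\Sigma V .
$$
Then $\Xi_v$ is linear in $v$, and $v=(T-A,\sigma)$ gives $\Xi_v=\Xi(A)$ and $|v|=\rho(A)$. It suffices to treat $|v|=1$. Let $R=\rank\Pi$.

First fix $v$ and $\Pi$. The $w_i$ are standard normal, and $B=\Sigma V$ has $\|B\|_\F\le1$. Regressing $X^{(i)}$ on $w_i$ gives
$$
\sqrt n\,\Xi_v=\frac{\|w\|^2-n}{\sqrt n}B+\frac{\|w\|}{\sqrt n}G,\qquad G\sim\mathcal N(0,\Sigma-BB^\top).
$$
Let $1\le u\le n$. The chi-square tail bound of \citet{Laurent00} gives $|\|w\|^2-n|\le4\sqrt{nu}$ with probability at least $1-2e^{-u}$. The variable $\|\Pi G\|_\F$ is a $1$-Lipschitz function of a standard Gaussian vector, with second moment within $1$ of $\tr(\Pi\Sigma)$. So it is within $2+\sqrt{2u}$ of $\sqrt{\tr(\Pi\Sigma)}$ with probability at least $1-2e^{-u}$. On both events,
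\begin{equation}\label{EqnPoint}
\Big|\sqrt n\|\Pi\,\Xi_v\|_\F-\sqrt{\tr(\Pi\Sigma)}\Big|\le4\sqrt{uR/n}+25\sqrt u .
\end{equation}

Next fix which factors of $\Pi$ are identities and the ranks of the others. There are at most $(2r'+1)^N$ such patterns with $\Pi\ne0$. Write $\Pi=UU^\top$ with $U=U_1\otimes\cdots\otimes U_N$, where each $U_j$ has orthonormal columns and $U_j=I$ for the identity factors. Take a $\gamma$-net in spectral norm for each remaining $U_j$. Take also a Euclidean $\gamma$-net of $\{v:|v|=1\}$, a set of Euclidean radius at most $\kappa$. Discretizing the core and factors of $V$, as in \citet{Rauhut17}, shows that all the nets together have at most $e^{C'p}$ points, with $C'=C'(N,\gamma)$. Hence, with $u=C''p$ and probability at least $1-e^{-p}$, \eqref{EqnPoint} holds at every net point of every pattern.

Let $\Lambda$ be the supremum of $\sqrt n\|U^\top\Xi_v\|_\F$ over one pattern. The difference between $v$ and its net point lies in $\Theta_3(4r')\times\RR$. Splitting each of its mode subspaces in two writes it as a sum of $2^N$ orthogonal elements of $\Theta_3(2r')\times\RR$, each with $|\cdot|\le\gamma$. The difference between $U_j$ and its net point is a matrix with orthonormal columns times a square matrix of norm at most $\gamma$. So passing to the net changes $\sqrt n\|U^\top\Xi_v\|_\F$ by at most $(2^N+N)\gamma\Lambda$. It changes $\sqrt{\tr(\Pi\Sigma)}=\|U^\top\Sigma^{1/2}\|_\F$ by at most $N\gamma\sqrt R$.

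If $(2^N+N)\gamma\le1/2$, these facts and \eqref{EqnPoint} give $\Lambda\le10\sqrt R+50\sqrt u$. The lemma follows by choosing $\gamma$ small in terms of $\varepsilon$ and $N$, and then $C$ large.
\end{proof}

\subsubsection{Proof of Theorem \ref{ThmTuckerLower}}

Rescale so that $c_u=1$, and assume without loss of generality that $\theta\le\eta_0/8$. Let $J$ be the projection onto the first $r$ coordinates of $\RR^{d_1}$, acting on tensors through mode $1$. Then $\Sigma=I-(1-\kappa^{-2})J$. Put
$$
\varepsilon=\eta_0(1-\kappa_0^{-2})\theta^2/48,\qquad\rho_0=\rho(0),\qquad\nu_0=\rho_0\sqrt{m/n}.
$$
We work on the event of Lemma~\ref{LemUniform} for this $\varepsilon$, and take $c\le\varepsilon^2$ sufficiently small. Condition \eqref{EqnWeak} says that $\|\Sigma T\|_\op\le\sqrt c\,\nu_0$. Also $\|\Sigma T\|_\F\le\rho_0$.

We show by induction that every iterate lies in
$$
\mathcal T=\{A\in\Theta_3(r'):\|A\|_\F\le\rho_0/2,\ \|A\|_\op\le\varepsilon\nu_0\}.
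$$
Let $A\in\mathcal T$. Then $\rho_0/2\le\rho(A)\le3\rho_0/2$; put $\nu=\rho(A)\sqrt{m/n}$. The gradient step is
$$
Z=(1-\eta)A+\eta\Gamma+\eta\,\Xi(A),\qquad\Gamma=(1-\kappa^{-2})JA+\Sigma T,
$$
where $J\Gamma=\Gamma$, $\|\Gamma\|_\F\le3\rho_0/2$ and $\|\Gamma\|_\op\le2\varepsilon\nu_0$.

\paragraph{The first truncation misses the signal.} For a unit vector $u\in\RR^{d_1}$, apply Lemma~\ref{LemUniform} to the projection that acts as $uu^\top$ in mode $1$ and as the identity elsewhere. It has rank $m$, and $\tr(\Pi\Sigma)=mq(u)^2$ with $q(u)^2=1-(1-\kappa^{-2})\|Ju\|^2$. Since $p\le cm$,
$$
\big|\,\|u^\top\calM_1(\Xi(A))\|-\nu q(u)\big|\le2\varepsilon\nu .
$$
Moreover $\|Z/\eta-\Xi(A)\|_\op\le3\varepsilon\nu_0/\eta_0\le6\varepsilon\nu/\eta_0$. So $\|u^\top\calM_1(Z)\|/(\eta\nu)$ is within $8\varepsilon/\eta_0\le1$ of $q(u)$ for every $u$. Squaring, we find that the matrix $G=\calM_1(Z)\calM_1(Z)^\top/(\eta\nu)^2$ satisfies
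$$
\big\|G-I+(1-\kappa^{-2})J\big\|\le\varepsilon':=24\varepsilon/\eta_0 .
$$
Because $r'\le d_1-r$, the leading $r'$ eigenvalues of $G$ are at least $1-\varepsilon'$. A unit vector $u$ in the span of their eigenvectors therefore has
$$
1-\varepsilon'\le u^\top Gu\le1-(1-\kappa^{-2})\|Ju\|^2+\varepsilon' .
$$
Thus $\|Ju\|\le\theta$, that is,
\begin{equation}\label{EqnMiss}
\|\Pi_1J\|\le\theta .
\end{equation}

\paragraph{The next iterate stays in $\mathcal T$.} Let $\Pi=\Pi_N\cdots\Pi_1$ and $B=\Pi Z$. The operator $\Pi$ multiplies $\calM_1(Z)$ on both sides by projections, so it contracts both $\|\cdot\|_\F$ and $\|\cdot\|_\op$. By \eqref{EqnMiss}, in either norm,
$$
\|B\|\le(1-\eta_0)\|A\|+2\theta\|\Gamma\|+2\|\Pi\,\Xi(A)\|_\F .
$$
As $\Pi$ has rank $(r')^N$, Lemma~\ref{LemUniform} gives
$$
\|\Pi\,\Xi(A)\|_\F\le C'\rho_0\sqrt{p/n}\le C'\sqrt c\,\min\{\rho_0,\nu_0\},
$$
where $C'=C'(N,\varepsilon)$. Since $\theta\le\eta_0/8$, we obtain
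$$
\|B\|_\F\le\Big(\frac12-\frac{\eta_0}8+2C'\sqrt c\Big)\rho_0,\qquad
\|B\|_\op\le\Big(\varepsilon-\frac{\varepsilon\eta_0}2+2C'\sqrt c\Big)\nu_0 .
$$
So $B\in\mathcal T$ for small $c$, and the induction is complete. Finally, \eqref{EqnMiss} gives
$$
|\langle B,T\rangle|=|\langle B,\Pi_1JT\rangle|\le\theta\|B\|_\F\|T\|_\F
$$
at every step.\qed

\subsubsection{Proof of Theorem \ref{ThmTuckerUpper}}

Rescale so that $c_u=1$. By Lemma~\ref{LemUniform}, there is $C_1=C_1(N)$ such that, with $\xi=C_1\sqrt{(m+p)/n}$,
\begin{equation}\label{EqnXi}
\|\Pi\,\Xi(A)\|_\F\le\xi\rho(A)
\end{equation}
for all $A\in\Theta_3(r')$ and all product projections of rank at most $\max\{m,(2r')^N\}$.

Let $A$ be an iterate, $Z$ its gradient step and $B=\widehat P_{r'}(Z)$. Write $a=A-T$, $b=B-T$, $\Xi=\Xi(A)$ and $\rho=\rho(A)$. Then $Z=T+(I-\Sigma)a+\Xi$, and so
\begin{equation}\label{EqnIdentity}
\|b\|_\F^2=\langle(I-\Sigma)a,b\rangle+\langle\Xi,b\rangle+\langle Z-B,T-B\rangle .
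\end{equation}
The last term is the one that defines relative concavity in \citet{LiuBarber20}. We bound it one mode at a time.

Let $Q_j=\Pi_j\cdots\Pi_1$ and $Q_0=I$. The operators $D_j=Q_{j-1}-Q_j$ are mutually orthogonal projections with sum $I-Q_N$. The spectral norm of $\calM_j(D_jZ)$ is the $(r'+1)$th singular value of $\calM_j(Q_{j-1}Z)$. The three summands of $Z$ contribute to that matrix as follows.
\begin{itemize}
\item $T$ contributes a matrix of rank at most $r$.
\item $(I-\Sigma)a$ contributes a matrix of Frobenius norm at most $\|a\|_\F$.
\item $\Xi$ contributes a matrix of spectral norm at most $\xi\rho$. For $j=1$, apply \eqref{EqnXi} with $uu^\top$ in mode $1$. For $j\ge2$, apply it with $\Pi_1$ in mode $1$ and $uu^\top$ in mode $j$, which has rank $r'm/d_j\le m$.
\end{itemize}
By Weyl's inequalities, the singular value is at most $s=\|a\|_\F/\sqrt{r'-r}+\xi\rho$. Since $B=Q_NZ$ and $\calM_j(D_jT)$ has rank at most $r$,
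$$
\langle Z-B,T-B\rangle=\sum_j\langle D_jZ,D_jT\rangle\le s\sqrt r\sum_j\|D_jT\|_\F\le s\sqrt{Nr}\,\|T-Q_NT\|_\F\le s\sqrt{Nr}\,\|b\|_\F .
$$

As $b\in\Theta_3(2r')$, \eqref{EqnXi} gives $\langle\Xi,b\rangle\le\xi\rho\|b\|_\F$. As $I-\Sigma\succeq0$,
$$
2\langle(I-\Sigma)a,b\rangle\le\|a\|_\F^2-\|a\|_\Sigma^2+\|b\|_\F^2-\|b\|_\Sigma^2 .
$$
Substituting in \eqref{EqnIdentity} and using $r'-r\ge16N\kappa^4r$,
$$
\|b\|_\F^2+\|b\|_\Sigma^2\le\|a\|_\F^2-\|a\|_\Sigma^2+\Big(\frac{\|a\|_\F}{2\kappa^2}+4\sqrt{Nr}\,\xi\rho\Big)\|b\|_\F .
$$
Put $\xi'=2\kappa\sqrt{Nr}\,\xi$, which is at most $1/4$ by the assumption on $n$. Since $\|\cdot\|_\F\le\kappa\|\cdot\|_\Sigma$ and $\rho\le\sigma+\|a\|_\Sigma$, the last term is at most
$$
\|a\|_\Sigma\|b\|_\Sigma+2\xi'\sigma\|b\|_\Sigma\le\tfrac12\|a\|_\Sigma^2+\|b\|_\Sigma^2+2(\xi'\sigma)^2 .
$$
Hence $\|b\|_\F^2\le(1-\frac1{2\kappa^2})\|a\|_\F^2+2(\xi'\sigma)^2$. Iterating proves the theorem, because $c_\ell=1/\kappa$.\qed

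\subsubsection{Proof of Theorem \ref{ThmLocal}}

Let $P$ be the projection onto the first $r'$ coordinates of $\RR^d$, and let $J=I-P$ act through mode $1$. Define
$$
T=e_{r'+1}^{\otimes N},\qquad S=\frac1{\sqrt{r'}}\sum_{i\le r'}e_i^{\otimes N},\qquad\Sigma=I-\epsilon J+\epsilon(ST^\top+TS^\top).
$$
The eigenvalues of $\Sigma$ lie in $[1-2\epsilon,1+\epsilon]$. Fix $\epsilon\in(0,1/4]$ so that the ratio of these endpoints is at most $\kappa^2$. Here $p\asymp d=o(n)$, so Lemma~\ref{LemUniform} applies for every fixed $\varepsilon$. All limits below are in probability.

\paragraph{The spectral estimator is close to $\epsilon S$.} It is the truncation of $Z=(1-\epsilon)T+\epsilon S+\Xi(0)$. Put $\nu=\rho(0)\sqrt{m/n}\to\infty$. For $uu^\top$ in mode $1$ we have $\tr(\Pi\Sigma)=m(1-\epsilon\|Ju\|^2)+O(1)$. Lemma~\ref{LemUniform} thus gives, in spectral norm,
$$
\nu^{-2}\calM_1(Z)\calM_1(Z)^\top=I-\epsilon J+o(1).
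$$
The spectral gap $\epsilon$ then implies $\Pi_1=P+o(1)$. In particular $\Pi_1T=o(1)$.

For $j\ge2$, the mode-$j$ matricization of $\Pi_1\Xi(0)$ has spectral norm $O(\sqrt{d^{N-2}/n})=o(1)$, again by Lemma~\ref{LemUniform}. By induction on $j$, we get $\calM_j(\Pi_{j-1}\cdots\Pi_1Z)=\epsilon\calM_j(S)+o(1)$ and so $\Pi_j=P+o(1)$. Finally $\|\Pi_N\cdots\Pi_1\Xi(0)\|_\F=O(\sqrt{d/n})$. Hence $\|\hT_{\rm sp}-\epsilon S\|_\F=o(1)$.

\paragraph{A barrier surrounds $\epsilon S$.} Let $F(A)=\frac12\|A-T\|_\Sigma^2$, and let $A=\epsilon S+V\in\Theta_3(r')$. Since $\Sigma(\epsilon S-T)=-(1-\epsilon-\epsilon^2)T$,
$$
F(A)-F(\epsilon S)\ge\tfrac14\|V\|_\F^2-|\langle A,T\rangle| .
$$
Let $P_j$ project onto an $r'$-dimensional space containing the mode-$j$ fibers of $A$. Then $(I-P_j)\calM_j(\epsilon S)=-(I-P_j)\calM_j(V)$. The matrix $\calM_j(\epsilon S)$ has the range of $P$ as its column space, with singular values $\epsilon/\sqrt{r'}$. As $P_j$ and $P$ have equal rank,
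$$
\|P_j(I-P)\|=\|(I-P_j)P\|\le\sqrt{r'}\,\|V\|_\F/\epsilon .
$$
Consequently
$$
|\langle A,T\rangle|\le\|A\|_\F\prod_j\|P_je_{r'+1}\|\le\|A\|_\F\big(\sqrt{r'}\,\|V\|_\F/\epsilon\big)^N .
$$
Because $N\ge3$, there is $\varrho\in(0,1/4]$, independent of $d$, such that $F(A)-F(\epsilon S)\ge\|V\|_\F^2/8$ whenever $\|V\|_\F\le3\varrho$.

By Lemma~\ref{LemUniform}, $f(A)-F(A)=\frac12\langle\Xi(A),T-A\rangle=o(1)$ uniformly on bounded subsets of $\Theta_3(r')$. Hence, with probability tending to one, $f(A)>f(\hT_{\rm sp})$ for every $A\in\Theta_3(r')$ with $\varrho\le\|A-\hT_{\rm sp}\|_\F\le2\varrho$. A sequence as in the theorem can neither enter this shell nor step across it. It therefore stays within $\varrho+o(1)$ of $\epsilon S$, whereas $\|\epsilon S-T\|_\F\ge1$.\qed

\end{document}
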